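# ConBiO: Minimax-Optimal Bilevel Performative Optimization Beyond Location Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent method, AdaBiO, finds an $\epsilon$-stationary point of a nonconvex bilevel performative risk with $\widetilde O(\epsilon^{-1})$ exploration samples, provided that both distribution maps are linear location families. We determine the cost for general classes of maps, which may be exponentially hard to identify. Suppose the class has log-cardinality $k$, the decisions have dimension $d$, and the responses are smooth of order $\beta$. We prove that $O(k)$ deployments and $O(dk\epsilon^{-\beta/(\beta-1)})$ samples suffice. Both bounds are minimax optimal up to logarithmic factors over a broad range of $k$. For analytic families with $p$ parameters, they become $\widetilde O(p)$ deployments and $\widetilde O(dp/\epsilon)$ samples. The $\epsilon^{-1}$ rate therefore needs neither linearity nor identification. It does need the ability to perturb the follower: if only the leader can be deployed, the optimal rate is $\widetilde\Theta(\epsilon^{-2})$, even for linear location families.

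## 1 Introduction

In performative prediction, a decision changes the distribution on which it is evaluated (Perdomo et al., 2020). In the bilevel version (Lu, 2023), this happens twice. The upper-level (UL) decision shifts the data of a lower-level (LL) problem, and the LL solution shifts the UL data.

Credit scoring illustrates the difficulty. Applicants adjust their features in response to a scoring rule, and these adjustments can saturate or change direction. The response near one rule may say little about a distant rule. Each new rule is also costly to release, so a lender cares about the number of deployments as well as the number of samples.

AdaBiO (Anonymous, 2027) handles responses that are linear shifts of a base distribution. Such a shift can be learned globally by experimenting near any point. Its authors leave other distribution maps open. Without a response model, the best published single-level bounds that we know are $O(d^2\epsilon^{-3})$ samples for smooth risks and $O(d^2\epsilon^{-9/4})$ for Hessian-Lipschitz risks (Liu et al., 2026).

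We ask how much a general response model is worth for the problem

$$\min_{x\in\mathbb R^{d_x}}\ \Phi(x)=\mathbb E_{\xi\sim\mathcal C(y^*(x))}f(x,y^*(x);\xi),\tag{1a}$$

$$y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{\zeta\sim\mathcal D(x)}g(x,y;\zeta).\tag{1b}$$

The losses are known and the maps $\mathcal C,\mathcal D$ are not. A point is $\epsilon$-stationary if $\|\nabla\Phi(x)\|^2\le\epsilon$. All quoted rates use this convention.

Three obstacles arise. First, we cannot estimate the maps and then optimize, because two models may differ only in a region that takes exponentially many deployments to find. Second, we cannot afford a deployment at each of the roughly $\epsilon^{-1}$ descent steps. Third, letting the models vote on each step need not give a gradient field, so the iterates may cycle. Comparing objective values at every step would prevent cycling, but needs order $\epsilon^{-2}$ samples. We overcome these obstacles by showing that agreement at random probe points forces agreement throughout a ball.

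### 1.1 Contributions

- **ConBiO algorithm.** Consensus bilevel optimization (ConBiO) descends without collecting data for as long as a weighted majority of the models agree locally. It deploys only where they disagree or report stationarity.
- **Matching complexity bounds.** One algorithm is near-optimal in both samples and deployments, with no identifiability, coverage or eluder-dimension condition (Theorems 1 and 2). Methods that fix their deployments in advance can need exponentially many.
- **Application to strategic learning.** For nonlinear location families, we count all samples, including those needed for the unknown base distributions (Corollary 1). We also show that losing the ability to perturb the follower doubles the exponent of $1/\epsilon$ (Theorem 3).

These are statistical guarantees. ConBiO enumerates the model class and is not computationally efficient in general.

**Table 1:** Complexity at constant confidence and fixed $\beta$.

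| Method | Response model | Deployments | Samples |
|---|---|---|---|
| Liu et al. (2026), single level | none, $\beta=2$ | $O(d^2\epsilon^{-3})$ | $O(d^2\epsilon^{-3})$ |
| Dong et al. (2021), single level | general, noiseless | $\widetilde O(k\epsilon^{-4})$ | exact values |
| AdaBiO | linear location | $\widetilde O(\epsilon^{-1})$ | $\widetilde O(\epsilon^{-1})$ |
| ConBiO | general, order $\beta$ | $O(k)$ | $O(dk\epsilon^{-\beta/(\beta-1)})$ |
| Lower bound | general, order $\beta$ | $\widetilde\Omega(k)$ | $\widetilde\Omega(dk\epsilon^{-\beta/(\beta-1)})$ |
| ConBiO | analytic, $p$ parameters | $\widetilde O(p)$ | $\widetilde O(dp\epsilon^{-1})$ |

The AdaBiO row hides dimension and trajectory factors and excludes base-distribution samples. Theorem 2 gives the conditions for the lower bounds.

## 2 Proposed ConBiO Algorithm

### 2.1 Model Classes and Online Estimation

Write $w=(x,y)$, $d=d_x+d_y$ and $P(w)=\mathcal D(x)\otimes\mathcal C(y)$. A *deployment* specifies $w$ and a batch size, and returns that many independent samples $Z=(\zeta,\xi)\sim P(w)$. As in AdaBiO, $y$ need not equal $y^*(x)$.

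Fix a countable family $\mathcal T$ of real statistics $t(Z)$. A *model* $\theta$ consists of predicted means $\mu_\theta^t(w)$ and two population objectives $F_\theta,G_\theta$. Normally these come from candidate maps:

$$\mu^t_\theta(w)=\mathbb E_{P_\theta(w)}t,\qquad F_\theta(w)=\mathbb E_{\mathcal C_\theta(y)}f(w;\xi),\qquad G_\theta(w)=\mathbb E_{\mathcal D_\theta(x)}g(w;\zeta).$$

Only the triple $(\mu_\theta,F_\theta,G_\theta)$ is used below. Set

$$\Gamma_\theta=\nabla_yG_\theta,\quad y_\theta(x)=\arg\min_yG_\theta(x,y),\quad w_\theta(x)=(x,y_\theta(x)),\quad\Phi_\theta=F_\theta\circ w_\theta.$$

The learner has a class $\Theta$ with $\log|\Theta|\le k$. For two models, define

$$e_0(w)=\sup_t|\mu^t_\theta(w)-\mu^t_{\theta'}(w)|,\qquad e_1(w)=\sup_t\|\nabla\mu^t_\theta(w)-\nabla\mu^t_{\theta'}(w)\|.$$

Let $\epsilon\le1$. With the constants $L,\Lambda,\beta,K$ of Section 3, put

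$$\delta=\frac{\sqrt\epsilon}2,\quad \nu=\frac{\delta}{32K^2},\quad q=\frac1{160\beta},\quad \sigma=\min\Big\{1,\frac{(\nu/\Lambda^\beta)^{1/(\beta-1)}}{256\beta\sqrt{2\beta d}}\Big\},$$

$$r=\frac{\sigma}{16\beta},\quad \tau=\nu r,\quad \eta=\frac{q\tau}8,\quad n=\Big\lceil\frac{8L^2}{\eta^2}\Big\rceil,\tag{2}$$

where $\sigma=1$ if $\Lambda=0$.

The probe distribution $Q_z$ is the law of $z+j\sigma U$. Here $j$ is uniform on $\{-\beta,\dots,\beta\}$, and $U$ is an independent standard Gaussian vector conditioned on $\|U\|\le5\sqrt d$. We maintain weights $\pi$ on $\Theta$, initially uniform.

**Algorithm 1: One round at center $z$**

1. Draw $w\sim Q_z$. For each unordered pair of models with $e_0(w)>4\eta$, fix a statistic on which their predictions differ by more than $4\eta$.
2. Deploy $w$ with batch size $n$.
3. For each such pair, set $W(\theta,\theta')=1$ and $W(\theta',\theta)=-1$ if $\theta$ predicts the empirical mean of that statistic strictly better. Set $W=0$ for ties and for all other pairs.
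4. Update $\pi(\theta)\leftarrow\pi(\theta)\big(1+\frac14\sum_{\theta'}\pi(\theta')W(\theta,\theta')\big)$.

Since $W$ is antisymmetric, $\pi$ remains a probability vector.

### 2.2 Consensus Descent

Define the pseudometric

$$\rho_z(\theta,\theta')=\mathbb E_{w\sim Q_z}\min\{1,e_0(w)/\tau\}.$$

A *consensus at $z$* is a closed $\rho_z$-ball of radius $q$ in $\Theta$ whose weight exceeds $1/2$. For fixed weights, any two consensus sets intersect, even at different centers. The next procedure uses no data.

**Algorithm 2: Consensus descent**

1. Set $x=0$ and $z=0$. If there is no consensus at $z$, return $(x,z)$. Otherwise choose a consensus $S$ and a model $\theta\in S$.
2. Set $z=w_\theta(x)$. If there is no consensus at $z$, return $(x,z)$.
3. Choose a consensus $S'$ at $z$. Replace $\theta$ by a member of $S\cap S'$, and set $S=S'$.
4. Repeat $I=\lceil r/\delta\rceil$ times: if $\|\nabla\Phi_\theta(x)\|\le\delta/2$, return $(x,z)$; otherwise move $x$ a distance $r/(2KI)$ along $-\nabla\Phi_\theta(x)$.
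5. Go to step 2.

### 2.3 ConBiO for Bilevel Performative Risk

A model *approves* $(x,z)$ if $\|w_\theta(x)-z\|\le r$ and $\|\nabla\Phi_\theta(x)\|\le3\delta/4$. A round approves $(x,z)$ if the approving models have weight above $1/2$ at its start. For a failure probability $\gamma\le1/2$, let

$$N=\lceil6400\beta(k+\log(2/\gamma))\rceil,\qquad J=\lceil\log_2(2/\gamma)\rceil.$$

**Algorithm 3: ConBiO**

1. Repeat $2N$ times: obtain $(x,z)$ from Algorithm 2, record it, and run Algorithm 1 at $z$.
2. Draw $J$ recorded pairs independently and uniformly. For each, run $2N$ further rounds at its center.
3. Output $x$ from any drawn pair approved in more than $N$ of its further rounds. If there is none, output $0$.

## 3 Main Theoretical Results

The following assumptions hold for all models, with a common constant $L\ge1$. The first is the usual nonconvex–strongly-convex regularity (Ghadimi & Wang, 2018).

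**Assumption 1.** The maps $F_\theta,\nabla F_\theta,\Gamma_\theta,\nabla\Gamma_\theta$ are $L$-Lipschitz, and $G_\theta(x,\cdot)$ is $1/L$-strongly convex. Also $F_\theta(0)\le L$, $\|\Gamma_\theta(0)\|\le L$ and $\Phi_\theta\ge-L$.

**Assumption 2.** For every pair of models, every $w=(x,y)$ and every $y'$,

$$|F_\theta-F_{\theta'}|(w),\ \ \|\Gamma_\theta-\Gamma_{\theta'}\|(x,y')\ \le\ Le_0(w),$$

$$\|\nabla F_\theta-\nabla F_{\theta'}\|(w),\ \ \|\nabla\Gamma_\theta-\nabla\Gamma_{\theta'}\|(w)\ \le\ L(e_0(w)+e_1(w)).$$

This only asks that $\mathcal T$ be rich enough. It holds by the chain rule, whenever differentiation under the expectation is valid, if $\mathcal T$ contains the directional components of $f,\nabla f,\nabla_yg,\nabla\nabla_yg$ at a dense set of decisions. For location families, linear statistics suffice.

**Assumption 3.** For an integer $\beta\ge2$, the derivative of order $\beta-1$ of each $\mu_\theta^t$ is $\beta!\Lambda^\beta$-Lipschitz. We call the class *analytic* if this holds for all $\beta\ge2$ with the same $\Lambda$.

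**Assumption 4.** Every statistic has variance at most $L^2$ under every $P(w)$. Some $\theta^*\in\Theta$ satisfies

$$|\mathbb E_{P(w)}t-\mu^t_{\theta^*}(w)|\le\eta,\qquad\|\nabla\Phi(x)-\nabla\Phi_{\theta^*}(x)\|\le\delta$$

for all $t$ and all $\|w\|,\|x\|\le R_0:=18K^2/\delta+5\beta\sqrt d$.

The last condition holds whenever the class contains the truth. Its slack lets us discretize infinite classes.

We first bound the estimation cost. Call a round at $z$ *good* if, at its start, $\pi\{\theta:\rho_z(\theta,\theta^*)\le q\}>1/2$. Otherwise call it *bad*.

**Proposition 1 (Few bad rounds).** *Under Assumption 4, run any fixed number of rounds at adaptively chosen centers of norm at most $18K^2/\delta$. With probability at least $1-\gamma/2$, fewer than $N$ are bad.*

The next two lemmas turn agreement on statistics into agreement on hypergradients.

**Lemma 1 (Bilevel perturbation).** *Under Assumptions 1 and 2, there is $K\ge1$, polynomial in $L$, such that $w_\theta$ and $\nabla\Phi_\theta$ are $K$-Lipschitz, $\|w_\theta(0)\|\le K$, $\Phi_\theta(0)\le K$ and $\Phi_\theta\ge-K$. Moreover, for every $y$ and for $w=w_\theta(x)$,*

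$$\|w_\theta(x)-w_{\theta'}(x)\|\le Ke_0(x,y),\qquad|\Phi_\theta(x)-\Phi_{\theta'}(x)|\le Ke_0(w),$$

$$\|\nabla\Phi_\theta(x)-\nabla\Phi_{\theta'}(x)\|\le K(e_0(w)+e_1(w)).$$

**Lemma 2 (Local decoding).** *Under Assumptions 1–3, if $\rho_z(\theta,\theta')\le4q$, then $e_0\le2\nu r$ and $e_1\le\nu$ throughout the ball of radius $r$ around $z$. If also $\|w_\theta(x)-z\|\le r$, then*

$$\|w_\theta(x)-w_{\theta'}(x)\|\le\frac r{16},\quad|\Phi_\theta(x)-\Phi_{\theta'}(x)|\le\frac{\delta r}{16K},\quad\|\nabla\Phi_\theta(x)-\nabla\Phi_{\theta'}(x)\|\le\frac\delta{16}.\tag{3}$$

Thus changing models within a consensus costs less than crossing the ball gains. This rules out cycling.

**Lemma 3 (Descent).** *Under Assumptions 1–3, Algorithm 2 terminates for all weights, with $\|x\|,\|z\|\le18K^2/\delta$. Either there is no consensus at $z$, or a member $\theta$ of a consensus at $z$ satisfies $\|w_\theta(x)-z\|\le9r/16$ and $\|\nabla\Phi_\theta(x)\|\le\delta/2$.*

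**Theorem 1 (Upper bounds).** *Under Assumptions 1–4, ConBiO has the following guarantees. Hidden constants depend only on $L$.*

- ***Convergence:*** *Its output is $\epsilon$-stationary with probability at least $1-\gamma$.*
- ***Deployment complexity:*** *It makes $O\big(\beta(k+\log\frac1\gamma)\log\frac1\gamma\big)$ deployments.*
- ***Sample complexity:*** *Each deployment uses $O\big(\beta^7[\epsilon^{-1}+d(\Lambda^2/\epsilon)^{\beta/(\beta-1)}]\big)$ samples.*

*For an analytic class, $\widetilde O(k)$ deployments and $\widetilde O(k(1+d\Lambda^2)/\epsilon)$ samples suffice.*

**Remark 1.** Suppose a family containing the truth is indexed by a subset of $[-L,L]^p$. Suppose also that $\mu^t_\theta(w)$ and $\nabla\mu^t_\theta(w)$ are Lipschitz in the parameter, uniformly in $t$, with a constant polynomial in $\|w\|$. By Lemma 1, a net with $k=\widetilde O(p)$ satisfies Assumption 4. This gives the last row of Table 1. Since $\nabla\Phi$ is then bounded, taking $\gamma=\epsilon/2$ also gives $\mathbb E\|\nabla\Phi\|^2=O(\epsilon)$.

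**Theorem 2 (Lower bounds).** *Fix $\beta\ge2$. There are $c,C,L>0$, depending only on $\beta$, such that the following holds for $\epsilon\le c$, $d_x=d_y=d/2$ and $\ell=\log(d/\epsilon)$. In each case there is a class with $\log|\Theta|\le k$ satisfying Assumptions 1–4 with $\Lambda=1$. The bound applies to every randomized algorithm that finds an $\epsilon$-stationary point with probability at least $2/3$ on every member.*

- ***Samples:*** *If $C\ell^2\le k\le d\min\{d,\epsilon^{-\beta/(2\beta-2)}\}$, its sample budget is at least $c\,dk\,\epsilon^{-\beta/(\beta-1)}/\ell$.*
- ***Deployments:*** *In the same range, if its sample budget is at most $(d/\epsilon)^{10}$, its deployment budget is at least $ck/\ell^2$.*
- ***Adaptivity:*** *If $C\le k\le d$ and it chooses all deployment points before seeing data, it needs $e^{ck}$ deployments, regardless of batch sizes.*

Within this range, each bit of uncertainty about the response costs about one deployment and $d\epsilon^{-\beta/(\beta-1)}$ samples. Some upper limit on $k$ is necessary. For $\beta=2,3$ and large $d$, the sample bound at the top of the range already meets the model-free single-level rates of Liu et al. (2026), up to logarithms.

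## 4 Applications to Strategic Learning

Consider nonlinear feature adjustments

$$\zeta=\zeta^{(0)}+A^{(d)}_\vartheta(x),\qquad\xi=\xi^{(0)}+A^{(c)}_\vartheta(y),\tag{4}$$

with $\vartheta$ in a known subset of $[-L,L]^p$. Write $A_\vartheta(w)$ for the pair of shifts. We impose the following conditions.

- The maps $f,\nabla f,\nabla_yg,\nabla\nabla_yg$ are $L$-Lipschitz and bounded by $L$ at the origin. Here $\nabla$ and the Lipschitz bounds cover decisions and data jointly. The loss $g$ is $1/L$-strongly convex in $y$, and every $\Phi_\vartheta\ge-L$.
- Each base vector has mean zero and satisfies $\mathbb E\exp(\|\cdot\|^2/L^2)\le2$.
- $A_\vartheta(0)=0$, and $A_\vartheta,\nabla A_\vartheta$ are $L$-Lipschitz in $w$ and $L(1+\|w\|)$-Lipschitz in $\vartheta$.
- The derivative of order $\beta-1$ of $A_\vartheta$ is $\beta!\Lambda^\beta$-Lipschitz.

Linear shifts have $\Lambda=0$. One-hidden-layer $\tanh$ networks with spectrally bounded weights give analytic examples.

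**Corollary 1.** *For (4) with unknown base distributions and fixed $\beta$, an $\epsilon$-stationary point can be found with high probability using $\widetilde O(p)$ deployments and*

$$\widetilde O\big((p+d)\epsilon^{-1}+pd(\Lambda^2/\epsilon)^{\beta/(\beta-1)}\big)$$

*samples in total. For analytic shifts, the total is $\widetilde O((p+d+pd\Lambda^2)/\epsilon)$.*

Both AdaBiO and ConBiO deploy values of $y$ that are not best responses. A lender may be unable to impose such actions on borrowers. In the *leader-only* protocol, the learner chooses $x$ and receives samples from $P(x,y^*(x))$.

**Theorem 3 (Leader-only deployments).** *Consider (4) with known base distributions. In the leader-only protocol, $\widetilde O(p)$ deployments and $\widetilde O(pd_x\epsilon^{-2})$ samples suffice. For each $\epsilon\le1/4$, success probability $2/3$ requires $1/(144\epsilon^2)$ samples on some scalar linear location family with absolute regularity constants.*

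## 5 Conclusion

In the range of Theorem 2, the minimax cost of performative stationarity is set by the size of the model class, the dimension and the smoothness of the response. Linear location families are one of many classes with an $\epsilon^{-1}$ rate. We have not determined the sample complexity for $k>d^2$ or the optimal dependence on the condition number. It also remains open which nonlinear classes admit these rates in polynomial time.

## A Related Work

**Performative prediction.** Miller et al. (2021) and Lin & Zrnic (2024) fit a response model from a fixed exploration design and then optimize it. The last part of Theorem 2 shows that this approach cannot give Theorem 1. Du et al. (2026) use trust regions without a response model. Farina & Perdomo (2026) obtain near-minimal deployment counts for performatively stable mixtures, which need not be stationary for the performative risk.

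**Model-based local optimization.** The closest conceptual predecessor is Dong et al. (2021). They showed that online model learning can find local optima when global optimization is intractable. Their guarantee includes second-order optimality and uses a sequential complexity measure. It requires noiseless rewards and polynomially many deployments in $1/\epsilon$. They also showed that noise forces some dependence on dimension.

**Techniques.** Algorithm 1 combines weighted majority (Littlestone & Warmuth, 1994) with Scheffé tests (Devroye & Lugosi, 2001). Lemma 2 adapts random self-reduction of polynomials along lines (Beaver & Feigenbaum, 1990). The exponent $\beta/(\beta-1)$ is classical for strongly convex zeroth-order optimization (Polyak & Tsybakov, 1990; Loginov et al., 2026), where Poincaré inequalities have also been used (Akhavan et al., 2024). Our lower bound borrows chains and soft projections from Carmon et al. (2020), and sensing-energy arguments from Arias-Castro et al. (2013) and Shamir (2013).

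## B Proof of Proposition 1

Condition on the past and on the probe $w$. Let $M$ be the weight of the models whose discrepancy $e_0(w)$ from $\theta^*$ exceeds $4\eta$.

Fix one such model. By Chebyshev's inequality, the empirical mean of the selected statistic is within $\eta$ of its true mean with probability at least $7/8$. Since $\|w\|\le R_0$, it is then within $2\eta$ of the prediction of $\theta^*$, so $\theta^*$ wins.

Hence $X=\sum_\theta\pi(\theta)W(\theta^*,\theta)$ satisfies $|X|\le M\le1$ and $\mathbb E[X\mid w]\ge3M/4$. Using $(1+v)^{-1}\le1-v+4v^2/3$ for $v\ge-1/4$, we get

$$\mathbb E[(1+X/4)^{-1}\mid w]\le1-\frac{3M}{16}+\frac M{12}\le1-\frac M{10}.$$

If $\rho_z(\theta,\theta^*)>q$, then $e_0(w)>q\tau/2=4\eta$ with probability at least $q/2$. In a bad round, therefore, $\mathbb EM\ge q/4$.

Let $B_i$ count the bad rounds among the first $i$, and let $\pi_i$ be the weights after them. Badness is determined before the probe is drawn. Thus $e^{qB_i/40}/\pi_i(\theta^*)$ is a supermartingale with initial value at most $e^k$. Since $\pi_i(\theta^*)\le1$, Markov's inequality gives

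$$\Pr(B_i\ge N)\le e^{k-qN/40}\le\gamma/2.\qquad\square$$

## C Proof of Lemma 1

Strong convexity shows that $y_\theta$ is $L^2$-Lipschitz and $\|y_\theta(0)\|\le L^2$. In particular, $\Phi_\theta(0)\le L+L^3$. Implicit differentiation gives

$$\nabla\Phi_\theta(x)=\big[\nabla_xF_\theta-(\nabla_x\Gamma_\theta)^\top(\nabla_y\Gamma_\theta)^{-1}\nabla_yF_\theta\big](w_\theta(x)).$$

All factors have norm at most $L$. By $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$, the bracket is a $\mathrm{poly}(L)$-Lipschitz function of $(\nabla F_\theta,\nabla\Gamma_\theta)$. This proves smoothness.

Now put $w=w_\theta(x)$. Since $\Gamma_\theta(w)=0$, strong convexity of $G_{\theta'}$ gives

$$\|y_\theta(x)-y_{\theta'}(x)\|\le L\|\Gamma_\theta-\Gamma_{\theta'}\|(w).$$

Change the model at $w$, and then move from $w$ to $w_{\theta'}(x)$. This yields

$$|\Phi_\theta-\Phi_{\theta'}|(x)\le\big(|F_\theta-F_{\theta'}|+L^2\|\Gamma_\theta-\Gamma_{\theta'}\|\big)(w),\tag{5}$$

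$$\|\nabla\Phi_\theta-\nabla\Phi_{\theta'}\|(x)\le\mathrm{poly}(L)\big(\|\Gamma_\theta-\Gamma_{\theta'}\|+\|\nabla F_\theta-\nabla F_{\theta'}\|+\|\nabla\Gamma_\theta-\nabla\Gamma_{\theta'}\|\big)(w).\tag{6}$$

Assumption 2 completes the proof. $\square$

## D Proof of Lemma 2

Markov's inequality and $\rho_z\le4q$ give

$$\sum_{j=-\beta}^{\beta}\Pr\big(e_0(z+j\sigma U)\ge\tau\big)\le4q(2\beta+1)\le\frac1{16}.\tag{7}$$

The term $j=0$ shows that $e_0(z)<\tau$. Fix a statistic $t$ and a point $w$ with $\|w-z\|\le r$. Put $\Delta=\mu^t_\theta-\mu^t_{\theta'}$, and let $u\sim\mathcal N(0,I_d)$.

**Moving the probes.** For $j\ne0$, write $w+j\sigma u=z+j\sigma(u+v_j)$, where $\|v_j\|\le1/(16\beta)$. Define

$$B_j=\{u':\|u'\|\le5\sqrt d,\ e_0(z+j\sigma u')\ge\tau\}.$$

By (7), the Gaussian measures of these sets sum to at most $1/16$. The laws of $u$ and $u+v_j$ have total variation distance at most $\|v_j\|/2$. Hence some $u+v_j$ lies in $B_j$ with probability at most $1/8$. Also $\Pr(\|u\|>4\sqrt d)\le1/16$. So, with probability at least $13/16$,

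$$|\Delta(w+j\sigma u)|<\tau\qquad\text{for all }1\le|j|\le\beta.\tag{8}$$

**Interpolating.** Every polynomial $P$ of degree at most $2\beta$ satisfies the central difference formula

$$P'(0)=\sum_{j=1}^\beta c_j(P(j)-P(-j)),\qquad c_j=\frac{(-1)^{j+1}(\beta!)^2}{j(\beta-j)!(\beta+j)!}.$$

Note that $|jc_j|\le1$. Let $R(v)$ be the remainder of $\Delta(w+v)$ after its Taylor polynomial of degree $\beta-1$. Then

$$\sum_{j=1}^\beta c_j\big(\Delta(w+j\sigma u)-\Delta(w-j\sigma u)\big)=\sigma\langle\nabla\Delta(w),u\rangle+E(u),\tag{9}$$

where $E(u)=\sum_jc_j(R(j\sigma u)-R(-j\sigma u))$.

Assumption 3 gives $\|\nabla R(v)\|\le2\beta\Lambda^\beta\|v\|^{\beta-1}$. Consequently,

$$\|\nabla E(u)\|\le4\beta^2\sigma\Lambda^\beta(\beta\sigma\|u\|)^{\beta-1}.$$

The function $E$ is odd, so it has mean zero. The Gaussian Poincaré inequality states that $\operatorname{Var}E\le\mathbb E\|\nabla E\|^2$. Since $\mathbb E\|u\|^{2(\beta-1)}\le(2\beta d)^{\beta-1}$, the choice of $\sigma$ gives

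$$(\mathbb EE^2)^{1/2}\le4\beta^2\sigma\Lambda^\beta\big(\beta\sigma\sqrt{2\beta d}\big)^{\beta-1}\le\frac{4\beta^2\sigma\nu}{256^{\beta-1}}\le\frac{\sigma\nu}{16}.$$

**Combining the events.** We have $|E(u)|\le\sigma\nu/4$ with probability at least $15/16$. We also have $|\langle\nabla\Delta(w),u\rangle|\ge\|\nabla\Delta(w)\|/2$ with probability at least $0.6$. Some $u$ therefore satisfies both inequalities and (8). For this $u$, equation (9) gives

$$\|\nabla\Delta(w)\|\le4\beta\tau/\sigma+\nu/2\le\nu.$$

Since $t$ and $w$ were arbitrary, $e_1\le\nu$ on the ball. Integrating from $z$ gives $e_0\le\tau+r\nu=2\nu r$. Lemma 1 and $\nu=\delta/(32K^2)$ now imply (3). $\square$

## E Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** We show by induction that $\|w_\theta(x)-z\|\le r/16$ after every execution of step 3. Step 4 moves $x$ by at most $r/(2K)$, so this implies $\|w_\theta(x)-z\|\le9r/16$ throughout step 4.

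At the first execution, the old and new models belong to a consensus at $0$. Lemma 2 gives $e_0(0)\le2\nu r$. The first comparison in Lemma 1, with $y=0$, proves the claim.

At later executions, both models belong to the previous consensus. By induction, the old model's point $w_\theta(x)$ lies within $r$ of the previous center. Thus (3) proves the claim. It also shows that the switch raises $\Phi_\theta(x)$ by at most $\delta r/(16K)$.

Each move in step 4 has length at most $\delta/(2K)$ and follows a gradient of norm above $\delta/2$. By smoothness, it lowers $\Phi_\theta$ by at least $\delta/4$ times its length. A completed step 4 therefore gains at least $\delta r/(8K)$.

The value at the start of step 4 thus falls by at least $\delta r/(16K)$ per pass. It starts at most $K$ and stays at least $-K$. Hence step 4 is entered at most $1+32K^2/(\delta r)$ times. The total path length is at most $17K/\delta$, which gives the norm bounds. The stated alternatives follow from the return conditions. $\square$

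**Proof of Theorem 1.** By Proposition 1, fewer than $N$ rounds are bad, except with probability $\gamma/2$. If fewer than $N$ of the first $2N$ rounds are bad, all $J$ drawn pairs come from bad rounds with probability at most $2^{-J}\le\gamma/2$. Exclude both failures.

*Some pair is accepted.* Take a drawn pair $(x,z)$ from a good round. In that round, the $q$-ball around $\theta^*$ was a consensus at $z$. Lemma 3 therefore supplies a model $\theta_0$ in a consensus at $z$. The two sets intersect, so $\rho_z(\theta_0,\theta^*)\le3q$.

In each later good round at $z$, a weighted majority lies within $4q$ of $\theta_0$. By (3) and Lemma 3, all these models approve $(x,z)$. More than $N$ of the pair's further rounds are good, so it is accepted.

*Every accepted pair is stationary.* An accepted pair is approved in at least one good round. In that round, some approving model lies within $q$ of $\theta^*$. By (3),

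$$\|\nabla\Phi_{\theta^*}(x)\|\le3\delta/4+\delta/16\le\delta.$$

Assumption 4 gives $\|\nabla\Phi(x)\|\le2\delta=\sqrt\epsilon$.

*Complexity.* There are $2N(J+1)$ deployments. By (2),

$$n=O\Big(\frac{\beta^4}{\nu^2\sigma^2}\Big)=O\big(\beta^4\nu^{-2}+\beta^7d(\Lambda^2/\nu^2)^{\beta/(\beta-1)}\big).$$

Substitute $\nu^2=\epsilon/(64K^2)^2$ and use $\beta/(\beta-1)\le2$. For an analytic class, choose $\beta=2+\lceil\log(1+\Lambda^2/\epsilon)\rceil$, so that $(\Lambda^2/\epsilon)^{1/(\beta-1)}\le e$. $\square$

## F Proof of Theorem 2

The hard instance has $T$ stages. In each stage, the learner must locate a hidden *address* from weak linear signals. Only near that address does the objective reveal the *key* to the next stage. All stages share one address register, so each can have dimension of order $d$. Symbols introduced in this appendix are local to it.

### F.1 The Landscape

Write a point as $(u_1,\dots,u_T,v)\in(\mathbb R^{m_0})^T\times\mathbb R^{mB}$. Draw the following unit vectors independently.

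- The key $b_i$ is uniform on $\{\pm m_0^{-1/2}\}^{m_0}$.
- The address $a_i$ has $m$ blocks of length $B$. Each block has one nonzero entry, at a uniform position, equal to $\pm m^{-1/2}$ with a uniform sign.

Let $\Pi(u)=u/\sqrt{1+\|u\|^2}$, and set

$$s_i=\langle b_i,\Pi(u_i)\rangle,\qquad r_i=\langle a_i,\Pi(v)\rangle,\qquad s_0=1.$$

Fix three smooth functions:

- $\phi$ is nondecreasing, vanishes on $(-\infty,\frac14]$, and has $\phi'\ge1$ on $[\frac12,1]$.
- $\psi$ is nondecreasing, vanishes on $(-\infty,\frac12]$, and equals $1$ on $[\frac34,\infty)$.
- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$.

Put $\omega_i=\psi(s_{i-1})(1-\psi(s_i))$ and $\Omega=\sum_{i=1}^T\omega_i$. Define

$$H=A\sum_{i=1}^T\phi(s_i)+A\sum_{i=1}^{T-1}\psi(s_{i+1})(1+s_i)+\chi(\Omega)\sum_{i=1}^T\omega_i\big[r_i+\phi(r_i)(1+s_i)\big].\tag{10}$$

The last term vanishes when $\Omega\ge2$, and each $s_i$ enters at most two of the $\omega_j$. Its partial derivatives in the $s_i$ and $r_i$ are therefore bounded by an absolute constant $C_0$. Take $A=C_0+1$. All these partial derivatives of $H$ are then bounded by an absolute constant $C_1$. Finally, let

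$$\mathcal R=\frac1{40}\sum_{u\in(u_1,\dots,u_T,v)}\big(\sqrt{1+\|u\|^2}-1\big),\qquad V=\mathcal R-H.$$

**Lemma 4.** *We have $|H|=O(T)$ and $\|\nabla V\|=O(\sqrt T)$. The derivatives of $H$ and $\mathcal R$ of orders $2,\dots,\beta$ are bounded by some $C_\beta\ge1$ depending only on $\beta$. There is an absolute $c_0>0$ such that $\|\nabla V\|\ge c_0$ whenever $s_T\le3/4$.*

*Proof.* The first two bounds follow directly from (10).

Directional derivatives of $\langle b,\Pi(u)\rangle$ are bounded independently of dimension, since they involve only the span of $b$, $u$ and the direction. Fix a unit direction $e$, with blocks $e_i$. A derivative of order $j\ge2$ of either of the first two sums in (10) is $O_j(\sum_i\|e_i\|^j)=O_j(1)$. The same argument covers $\mathcal R$ and $\sum_i|\partial_e^j\omega_i|$.

Each $\omega_i$ is nonnegative with bounded Hessian, so $\|\nabla\omega_i\|^2=O(\omega_i)$. Cauchy–Schwarz gives $\sum_i|\partial_e\omega_i|=O(\sqrt\Omega)$. Thus, on $\{\Omega\le2\}$, we have $\sum_i|\partial_e^j\omega_i|=O_j(1)$ for every $j\ge0$. The product and chain rules bound the derivatives of the last term of (10). Polarization gives the operator-norm bounds.

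For the gradient lower bound, we first show that

$$\big\|\Pi(u)/40-\kappa\nabla\langle b,\Pi(u)\rangle\big\|\ge c_0\tag{11}$$

whenever $\|b\|=1$, $\kappa\in[1/4,C_1]$ and $\langle b,\Pi(u)\rangle\le3/4$. We have

$$\nabla\langle b,\Pi(u)\rangle=\frac{b-\langle b,\Pi(u)\rangle\Pi(u)}{\sqrt{1+\|u\|^2}}.$$

So a zero of the vector in (11) must have $u=tb$ with $t(1+t^2)=40\kappa\ge10$. Then $t\ge2$ and $\langle b,\Pi(u)\rangle>3/4$, which is excluded. The norm in (11) tends to $1/40$ uniformly as $\|u\|\to\infty$. By rotation, we may restrict $u$ and $b$ to a fixed plane. Compactness proves (11).

Now suppose $s_T\le3/4$. There are three cases.

1. Some $s_i\in[1/2,3/4]$. Then $\partial H/\partial s_i\ge A-C_0=1$, and (11) applies to block $u_i$.
2. Some $s_i<1/2$ has $s_{i+1}>3/4$. Again $\partial H/\partial s_i\ge1$, and (11) applies to $u_i$.
3. Otherwise, there is $i$ with $s_j>3/4$ for $j<i$ and $s_j<1/2$ for $j\ge i$. Locally, the last term of (10) equals $r_i+\phi(r_i)(1+s_i)$. If $r_i\le3/4$, then $\partial H/\partial r_i\ge1$ and (11) applies to $v$. If $r_i>3/4$, then $\partial H/\partial s_i\ge\phi(r_i)\ge1/4$ and it applies to $u_i$. $\square$

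Set

$$\alpha=2\sqrt\epsilon/c_0,\qquad\lambda=(C_\beta\alpha)^{1/(\beta-1)},\qquad h=\alpha\lambda=\Theta_\beta\big(\epsilon^{\beta/(2\beta-2)}\big).$$

For small $\epsilon$, we have $\alpha\le\lambda\le1$. The bilevel instance is

$$g=\tfrac12\|y-x\|^2,\qquad f=h\mathcal R(y/\lambda)+\xi,\qquad\xi\sim\mathrm{Bernoulli}\big(\tfrac12-hH(y/\lambda)\big),$$

with constant LL data and $\mathcal T=\{\xi\}$. Unused coordinates are ignored. We will take $hT$ below a small constant, so all Bernoulli parameters lie in $[1/4,3/4]$.

The mean has $\beta$-th derivative at most $C_\beta\alpha\lambda^{1-\beta}=1$. The gradient of $F$ is $O(\alpha\sqrt T)=O(\sqrt{\alpha/\lambda})=O(1)$, and its Hessian is $O_\beta(\alpha/\lambda)=O_\beta(1)$. Hence Assumptions 1–4 hold. Since $\Phi(x)=\frac12+hV(x/\lambda)$, every $\epsilon$-stationary point has $s_T>3/4$. From now on, queries and outputs are divided by $\lambda$.

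Define $H_i$ from (10) by setting $s_j=0$ for all $j\ge i$ and deleting the term containing $\phi(r_i)$. Then

$$H=H_i\quad\text{wherever }r_i\le\tfrac14\text{ and }\max_{j\ge i}s_j\le\tfrac14.\tag{12}$$

Moreover, $H_i=H_i^0+g_ir_i$, where $H_i^0=O(T)$ and $g_i\in[0,1]$ depend only on the query and on $a_{<i},b_{<i}$.

### F.2 The Cost of One Address

**Lemma 5.** *Draw an address $a$ as above. A learner adaptively chooses queries $(\mu,g,v)$ with $g\in[0,1]$, $\|v\|\le1$ and $[\mu-h,\mu+h]\subseteq[1/4,3/4]$. It observes Bernoulli samples of mean $\mu-hg\langle a,v\rangle$. It takes at most $n$ samples in at most $R$ deployments, and then names one further query. Suppose $m\ge\max\{1000,64\log(n+1)\}$. There is an absolute $c_1>0$ such that, if*

$$n\le c_1m^2B/h^2\qquad\text{or}\qquad R\log(n+1)\le m/1000,$$

*then some query has $\langle a,v\rangle>1/4$ with probability at most $1/8$.*

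*Proof.* Fix the learner's random seed. Let $S$ be the signs of $a$, $J$ their positions, and $Y$ the transcript. Put $\mathcal I=I(S;Y\mid J)$.

If $S$ is replaced by an independent copy, Hoeffding's inequality bounds the hitting probability by $(n+1)e^{-m/32}\le e^{-m/64}$. Data processing for relative entropy therefore gives

$$\Pr(\text{hit})\le64(\mathcal I+\log2)/m.$$

It suffices to show $\mathcal I\le m/1000$.

The number of successes is a sufficient statistic for each batch. Thus $\mathcal I\le R\log(n+1)$, which handles the second condition.

For the first condition, let $P_a$ be the transcript law, and let $a^{(l)}$ be $a$ with block $l$ zeroed. The information about a uniform bit is at most the total variation distance between the two conditional laws. Independence of the signs and the triangle inequality give

$$\mathcal I\le\sum_{l=1}^mI(S_l;Y\mid J,S_{-l})\le2\sum_{l=1}^m\mathbb E_a\mathrm{TV}(P_a,P_{a^{(l)}}).$$

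Let $\mathcal E_l$ be the sum, over samples, of the squared norm of block $l$ of $v$. Then $\sum_l\mathcal E_l\le n$. For each $l$, consider the experiment stopped just before this sum would exceed $\mathcal E=10^4n/m$. A coupling gives

$$\mathrm{TV}(P_a,P_{a^{(l)}})\le\mathrm{TV}(P_a^{\rm stop},P_{a^{(l)}}^{\rm stop})+P_a(\mathcal E_l>\mathcal E).$$

The last terms sum to at most $m/10^4$.

For Bernoulli parameters in $[1/4,3/4]$, relative entropy is at most six times their squared difference. The law $P_{a^{(l)}}$ does not depend on $J_l$. Applying the chain rule and averaging over $J_l$ therefore yields

$$\mathbb E_a\mathrm{KL}(P_{a^{(l)}}^{\rm stop}\,\|\,P_a^{\rm stop})\le\frac{6h^2\mathcal E}{mB}\le6\cdot10^4c_1.$$

For small $c_1$, Pinsker's and Jensen's inequalities bound the expected stopped distance by $10^{-4}$. Hence $\mathcal I\le4m/10^4$. $\square$

### F.3 Combining the Stages

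Fix an algorithm with budgets of $n$ samples and $R\le n$ deployments. Treat its output as a final query.

Simulate it using a counter $i$, initially $1$. When a query arrives, increase $i$ for as long as $i\le T$ and $r_i>1/4$. If $i=T+1$, declare the simulation *complete* and stop. Otherwise answer using $H_i$ in place of $H$.

Let $\mathcal G$ be the event that, for some $j$, a query arriving while the counter is at most $j$ has $s_j>1/4$. The sequence of such queries is independent of $b_j$. Hoeffding's inequality gives

$$\Pr(\mathcal G)\le T(R+1)e^{-m_0/32}.\tag{13}$$

Couple the real and simulated runs with the same random numbers. By (12), outside $\mathcal G$ they agree until completion. If neither $\mathcal G$ nor completion occurs, the output has $s_T\le1/4$ and is not stationary. Thus

$$\Pr(\text{success})\le\Pr(\mathcal G)+\Pr(\text{complete}).\tag{14}$$

When stage $i$ begins, $a_i$ is independent of the past and of $a_{<i},b_{<i}$. Until the stage ends, the simulation is an experiment of the form in Lemma 5. Assume $m$ is as large as that lemma requires. Then the stage ends after at most $n_*=c_1m^2B/h^2$ samples with probability at most $1/8$.

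If $n\le Tn_*/2$, completion requires at least half of the stages to end this quickly. Markov's inequality bounds its probability by $1/4$. The same argument applies to deployments. Whenever (13) is at most $1/4$, success probability $2/3$ therefore requires

$$n>\frac{c_1Tm^2B}{2h^2},\qquad R>\frac{Tm}{2000\log(n+1)}.\tag{15}$$

**Samples and deployments.** We may assume $n\le(d/\epsilon)^{10}$, since otherwise the sample bound is immediate. For a small constant $c_2=c_2(\beta)$, choose

$$m_0=\lceil1000\ell\rceil,\quad\kappa=\lfloor c_2k/\ell\rfloor,\quad m=\min\{\kappa,\lfloor d/4\rfloor\},\quad T=\lfloor\kappa/m\rfloor,\quad B=\lfloor d/(4m)\rfloor.$$

Since $C\ell^2\le k\le d^2$, taking $C$ large gives $m\ge m_0$. Thus Lemma 5 applies.

Either $T=1$ or $T\le8c_2k/(d\ell)$. For small $c_2$ and $\epsilon$, the upper limit on $k$ therefore makes $Tm_0\le d/4$ and $hT$ as small as required. The construction fits in dimension $d/2$, and (13) is at most $1/4$.

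The class has log-cardinality at most $Tm\log(4B)\le k$. Finally, $Tm\ge\kappa/2$ and $mB\ge d/8$. Substituting in (15) proves the first two claims.

**Adaptivity.** Take $T=B=1$ and $m=m_0=\lfloor k/4\rfloor$. The $R$ deployment points are independent of $a_1$. Except with probability $Re^{-m/32}$, the counter is still $1$ when the output arrives. Outside $\mathcal G$, that output then has $s_1\le1/4$. By (13), success has probability at most $(2R+1)e^{-m/32}$. This proves the last claim. $\square$

## G Proofs for Section 4

Constants in this appendix depend only on $L$.

**Proof of Corollary 1.** Deploy $w=0$ to obtain $n_0$ base samples. Define $\widehat F_\vartheta,\widehat G_\vartheta$ using their empirical laws. Use the statistics $\langle e,Z\rangle$ for a dense countable set of unit vectors $e$, with predicted means $\langle e,A_\vartheta(w)\rangle$. Their variances are bounded, and

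$$e_0=\|A_\vartheta-A_{\vartheta'}\|,\qquad e_1=\|\nabla A_\vartheta-\nabla A_{\vartheta'}\|.$$

Assumption 3 holds by hypothesis. The chain rule gives Assumption 2 and the Lipschitz bounds in Assumption 1, with a larger constant. Averaging preserves strong convexity.

With high probability, the average norm of the base samples is $O(1)$. Then $\widehat F_\vartheta-F_\vartheta$ and $\widehat\Gamma_\vartheta-\Gamma_\vartheta$ are uniformly $O(1)$. Together with (5), this gives the rest of Assumption 1.

It remains to verify Assumption 4. Consider the true parameter and the ball $\|w\|\le R_1=K+KR_0$. Each directional component of $\nabla\widehat F,\widehat\Gamma,\nabla\widehat\Gamma$ is an average of independent Lipschitz functions of base samples. These are subgaussian after centering, and are also Lipschitz in $w$.

Take a union bound over a $c\delta$-net of the ball and $1/4$-nets of the unit spheres. With probability at least $1-\gamma$, all three errors are uniformly $O(c\delta)$ once

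$$n_0\ge C(c\delta)^{-2}\big(d\log(R_1/(c\delta))+\log(1/\gamma)\big).$$

For small $c$, inequality (6) bounds the hypergradient error by $\delta/2$ on $\|x\|\le R_0$.

Finally, choose a net of the parameter set such that rounding gives $e_0,e_1\le\min\{\eta,\delta/(4K)\}$ on the ball of radius $R_1$. Its log-cardinality is $\widetilde O(p)$. Lemma 1 now gives Assumption 4. Apply Theorem 1 conditionally on the base samples, and add $n_0=\widetilde O(d/\epsilon)$. $\square$

**Proof of Theorem 3.** For the upper bound, define

$$Y(x,a)=\arg\min_y\mathbb Eg(x,y;\zeta^{(0)}+a),\qquad\Psi(x,a,a')=\mathbb Ef(x,Y(x,a);\xi^{(0)}+a').$$

As in Appendix C, the maps $Y,\nabla Y,\Psi,\nabla\Psi$ are Lipschitz. The mean of an observation and the risk are

$$M_\vartheta(x)=A_\vartheta\big(x,Y(x,A^{(d)}_\vartheta(x))\big),\qquad\Phi_\vartheta(x)=\Psi(x,M_\vartheta(x)).$$

Both $M_\vartheta$ and $\nabla M_\vartheta$ are $O(1)$-Lipschitz in $x$ and $O(1+\|x\|)$-Lipschitz in $\vartheta$.

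Use linear statistics, deployment space $\mathbb R^{d_x}$, and $w_\vartheta(x)=x$. Assumption 3 holds with $\beta=2$ and $\Lambda=O(1)$. The conclusions of Lemma 1 follow by the chain rule. The proof of Theorem 1 uses Assumptions 1 and 2 only through that lemma. Together with Remark 1, it gives the upper bound.

For the lower bound, put $\alpha=2\sqrt\epsilon$ and take constant LL data. Let

$$g=\tfrac12\big(y-\alpha^2\sin(x/\alpha)\big)^2,\qquad f=\sqrt{1+x^2}+\xi,\qquad\xi=\xi^{(0)}\pm y,\quad\xi^{(0)}\sim\mathcal N(0,1).$$

The conditions of Section 4 hold with an absolute $L$ and with $\Lambda=0$. The two risks satisfy

$$\Phi_\pm'(x)=\frac{x}{\sqrt{1+x^2}}\pm\alpha\cos(x/\alpha).$$

At a common $\epsilon$-stationary point, both terms would have magnitude at most $\sqrt\epsilon$. The first bound gives $|x|/\alpha\le1/\sqrt3$. Then $\alpha\cos(x/\alpha)>\sqrt\epsilon$, a contradiction.

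A successful learner therefore distinguishes the two signs. Its transcript laws have total variation distance at least $1/3$, and hence relative entropy at least $2/9$. But $|y^*(x)|\le\alpha^2$, so each leader-only sample contributes relative entropy at most $2\alpha^4=32\epsilon^2$. At least $1/(144\epsilon^2)$ samples are necessary. $\square$
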